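\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\rk}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Asymmetric Leaky PIR Against a Dishonest User:\\ Download--Leakage Tradeoff and a User-Privacy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric leaky private information retrieval (AL-PIR), a user retrieves one of $K$ messages from $N$ replicated, non-colluding databases. Each query is $\epsilon$-differentially private in the desired index, and the user may learn $\delta$ bits about the other messages per desired bit. Known tradeoffs measure the second leakage on the queries that the protocol prescribes, although the user is free to send others. We study the one-round, zero-error download cost $D^*(\epsilon,\delta)$ when the budget $\delta$ must hold for every combination of queries that the databases accept.

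Let $\Phi_K(\delta)=\max\{1,\max_{2\le m\le K}\frac{m}{m-1}(1-\frac{\delta}{m-1})\}$. For $N\ge5$ we prove that $D^*(\epsilon,\delta)$ lies between $\Phi_K(\delta)-4((e^\epsilon-1)/K)^{1/3}$ and $\frac{N}{N-4}\Phi_K(\delta)$. This determines the whole tradeoff as $N\to\infty$, for every $K$ when $\epsilon=0$, and more generally when $(e^\epsilon-1)/K\to0$. For finite $N\ge4$ we obtain two exact results. First, $D^*(\epsilon,\delta)=2(1-\delta)$ whenever $e^\epsilon\le3(K-1)$ and $\delta\le\delta_N$, where $\delta_N\to2/5$. Second, $D^*(\epsilon,0)=\min\{2,\frac52-\frac{e^\epsilon}{e^\epsilon+3(K-1)}\}$ for every finite $\epsilon$. Under perfect database privacy, relaxing user privacy therefore saves download if and only if $e^\epsilon>3(K-1)$.
\end{abstract}

\section{Introduction}

A private information retrieval (PIR) protocol lets a user read one of $K$ messages from $N$ replicated databases (DBs) without telling any single DB which one \cite{chor}. Symmetric PIR (SPIR) also protects the DBs: the user should obtain that message and nothing else \cite{gikm}. For long messages, efficiency is measured by the download cost, which is the number of downloaded bits per desired bit. Both protections raise this cost. It is natural to ask how much can be saved by tolerating some leakage in either direction.

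\textbf{Review of Symmetric and Leaky PIR}: Sun and Jafar found the optimal download cost of PIR \cite{sjpir}, and showed that of SPIR to be $\frac{N}{N-1}$ \cite{sjspir}. Guo, Zhou and Tian \cite{guo} determined the cost when $\delta$ bits about the undesired messages may leak per desired bit. Samy, Tandon and Lazos \cite{lpir} relaxed user privacy to $\epsilon$-differential privacy, and saved download by favoring inexpensive query tuples, which they call \emph{paths}. Samy, Attia, Tandon and Lazos \cite{alpir} combined the two relaxations in the asymmetric leaky PIR (AL-PIR) model, and bounded its cost within a factor $\frac{N-e^{-\epsilon}}{N-1}$. Later work improved the path probabilities \cite{zhao}, and studied $\epsilon$-privacy with side information \cite{huangfu} and with graph-based storage \cite{seshadri}.

\textbf{DB Privacy Against a Dishonest User}: In \cite{sjspir,guo,alpir}, the leakage to the user is computed for the queries that the protocol tells the user to send. The DBs cannot check that these instructions were followed. For example, take the scheme of \cite{alpir} with $N=3$, $K=2$ and $\delta=0$. The messages are $(a_1,a_2)$ and $(b_1,b_2)$, and $S$ is a shared key. A user can ask the three DBs for $S$, $S\oplus a_1$ and $S\oplus b_1$. Every query is legitimate, and the user learns half of each message.

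Gertner \emph{et al.} \cite{gikm} treated dishonest users when they introduced SPIR, using conditional disclosure of secrets. The rate of that primitive for long secrets is studied in \cite{aa,lisun}, and its relation to two-DB SPIR in \cite{wu}. The danger that a user divides the servers between two requests is also familiar from distributed oblivious transfer \cite{np,blundo}. These works do not give a tradeoff between download and leakage. Our subject is that tradeoff: how the download cost falls with $\epsilon$ and $\delta$ when the budget $\delta$ binds every user.

\textbf{Summary of contributions--} We consider one-round, zero-error schemes with non-colluding DBs that share randomness. The lower bounds allow nonlinear answers whose lengths depend on the query.

\begin{itemize}
\item We determine the entire download--leakage tradeoff in the limit of many DBs, provided $(e^\epsilon-1)/K\to0$. This includes perfect user privacy with any $K$. The tradeoff is a convex polygon with $K-1$ sloped segments, running from $(\delta,D)=(0,2)$ to $(1-\frac1K,1)$. For $\epsilon=0$ and $N\ge5$, our bounds differ by a factor of at most $\frac{N}{N-4}$.

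\item We show that the first segment, $D=2(1-\delta)$, is the exact cost for finite $N\ge4$ when $e^\epsilon\le3(K-1)$ and $\delta\le\delta_N$. For example, $16$ DBs suffice for all $\delta\le\frac13$.

\item For $\delta=0$ and $N\ge4$, we find the exact cost for every finite $\epsilon$. It is constant up to $e^\epsilon=3(K-1)$ and then decreases toward $\frac32$.

\item To attain these bounds we give a lifting of path-based schemes. It preserves user privacy and download cost. With suitable answers, it forces any $N$ queries to behave as if they came from a forest of legitimate paths.
\end{itemize}

The schemes use ramp secret sharing \cite{ramp} and mod-$2$ homology covers of graphs of large girth, whose metric properties were exploited in \cite{ags}. One converse adapts Pluh\'ar's ordered-chain argument for hypergraph coloring \cite{pluhar}. The other uses the desirability relation from the theory of simple games \cite{tz}. The versions we need are proved below.

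\section{System Model: AL-PIR with a Dishonest User}

There are $N\ge2$ non-colluding DBs. Each stores $K\ge2$ independent uniform messages $W_1,\dots,W_K$ of $L$ bits. The DBs share a random key $S$ of any finite size, independent of the messages and unknown to the user. We write $[1:K]=\{1,\dots,K\}$, and $\W_{[1:K]\setminus k}$ for all messages except $W_k$.

DB$_n$ accepts a finite set $\mathcal Q_n$ of queries and refuses all others. We regard these sets as disjoint and call their union $\mathcal Q$. The answer $A_q$ to a query $q$ is a function of the messages and $S$. A \emph{request} is a set $\X\subseteq\mathcal Q$ with at most one query per DB, and $A_\X$ denotes its answers.

To retrieve $W_k$, an honest user draws a request with one query per DB from a distribution $P_k$, independently of the messages and $S$. The requests in the support of $P_k$ are the \emph{paths for $k$}. We write $P_k(q)$ for the probability that the chosen path contains $q$.

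\medskip
\textbf{Correctness:} $H(W_k\mid A_\pi)=0$ for every $k$ and every path $\pi$ for $k$.

\medskip
\textbf{$\delta$-DB privacy:} For \emph{every} request $\X$,
\begin{equation}\label{eq:db}
\min_{k}\ I(\W_{[1:K]\setminus k};A_\X\mid W_k)\le\delta L .
\end{equation}
Thus the user is granted one message, and all further information is charged to the budget. One could instead use the measure of \cite{alpir}, which omits the conditioning:
\begin{equation}\label{eq:dbweak}
\min_{k}\ I(\W_{[1:K]\setminus k};A_\X)\le\delta L .
\end{equation}
Since the messages are independent, \eqref{eq:db} implies \eqref{eq:dbweak}. Our schemes satisfy \eqref{eq:db} and our converses use only \eqref{eq:dbweak}, so all results hold for both definitions.

\medskip
\textbf{$\epsilon$-user privacy:} For a constant $0\le\epsilon<\infty$,
\begin{equation}\label{eq:user}
P_k(q)\le e^\epsilon P_{k'}(q)\qquad\text{for all }q\in\mathcal Q\text{ and }k,k'\in[1:K].
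\end{equation}
Given the query and the messages, the law of the answer does not depend on $k$. Hence \eqref{eq:user} is equivalent to the user privacy condition of \cite{alpir}.

\medskip
\textbf{Communication Cost:} Put $a(q)=H(A_q)/L$ and $a(\X)=\sum_{q\in\X}a(q)$. The download cost of a scheme is
\[
D=\max_k\sum_{q\in\mathcal Q}P_k(q)\,a(q).
\]
In our schemes each answer is uniform, so its entropy equals its length. The optimal cost $D^*(\epsilon,\delta)$ is the infimum of $D$ over all $L$ and all schemes that meet the three constraints.

\section{Main Results and Discussion}

Define
\begin{align}
d_m(\delta)&=\frac{m}{m-1}\Big(1-\frac{\delta}{m-1}\Big),\qquad
\Phi_K(\delta)=\max\{1,d_2(\delta),\dots,d_K(\delta)\},\\
\Psi_K(\epsilon)&=\frac52-\frac{e^\epsilon}{e^\epsilon+3(K-1)},\\
\delta_N&=\max\Big\{1-\frac{n}{2(n-\lfloor n/6\rfloor-2)}:\ n\text{ even},\ 4\le n\le N\Big\}.
\end{align}
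For instance, $\delta_4=0$, $\delta_8=\frac15$, $\delta_{10}=\frac27$ and $\delta_{16}=\frac13$. As $N$ grows, $\delta_N\to\frac25$.

\begin{theorem}\label{thm:ub}
For all $K\ge2$ and $\epsilon\ge0$, the optimal download cost satisfies:
\begin{enumerate}
\item[(a)] $D^*(\epsilon,\delta)\le\frac{N}{N-4}\,\Phi_K(\delta)$, for $N\ge5$ and all $\delta\ge0$;
\item[(b)] $D^*(\epsilon,\delta)\le2(1-\delta)$, for $N\ge4$ and $0\le\delta\le\delta_N$;
\item[(c)] $D^*(\epsilon,0)\le\Psi_K(\epsilon)$, for $N\ge3$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:ub}. The schemes for (a) and (b) have perfect user privacy.

\begin{theorem}\label{thm:lb}
For all $N,K\ge2$, $0\le\epsilon<\infty$ and $\delta\ge0$, the optimal download cost satisfies:
\begin{enumerate}
\item[(a)] $D^*(\epsilon,\delta)\ge\Phi_K(\delta)-4\big((e^\epsilon-1)/K\big)^{1/3}$;
\item[(b)] $D^*(\epsilon,\delta)\ge(1-\delta)\min\{2,\Psi_K(\epsilon)\}$.
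\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lb}. The bounds meet in three regimes, as we verify in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $N\to\infty$ and $(e^\epsilon-1)/K\to0$, then $D^*(\epsilon,\delta)-\Phi_K(\delta)\to0$ uniformly in $\delta$. On $[0,1-\frac1K]$, the graph of $\Phi_K$ is the polygon with corners
\[
\Big(\frac{m^2-m}{m^2+m-1},\ \frac{m^2+m}{m^2+m-1}\Big),\quad m\in[1:K-1],\qquad\text{and}\qquad\Big(1-\frac1K,\ 1\Big).
\]
\item[(b)] If $N\ge4$, $\delta\le\delta_N$ and $e^\epsilon\le3(K-1)$, then $D^*(\epsilon,\delta)=2(1-\delta)$.
\item[(c)] If $N\ge4$, then
\[
D^*(\epsilon,0)=\begin{cases}2,&e^\epsilon\le3(K-1),\\[2pt] \dfrac52-\dfrac{e^\epsilon}{e^\epsilon+3(K-1)},&e^\epsilon>3(K-1).\end{cases}
\]
The second case also holds for $N=3$.
\end{enumerate}
\end{corollary}

The segment $d_m$ corresponds to a user who divides the DBs among $m$ messages. The constant $3(K-1)$ also has a simple meaning. The best inexpensive path consists of three queries, and each must be used as well for each of the $K-1$ other messages.

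\begin{remark}[\textbf{Comparison with an honest user}]
For an honest user, the cost is at most $\frac{N}{N-1}$ for all budgets \cite{sjspir,alpir}. That tradeoff therefore disappears as $N\to\infty$. Against a dishonest user it persists: with $\epsilon=0$, the cost approaches $1$ only if $\delta\ge1-\frac1K$. Also, $D^*(\epsilon,0)>\frac32$ for every finite $\epsilon$, whereas without any user privacy a single DB achieves cost $1$.
\end{remark}

\begin{remark}[\textbf{Other resources}]
The queries in our schemes are very long as functions of $N$ and $K$. They do not grow with $L$, because the same queries serve any number of message blocks with fresh keys. The key can be kept short. All answers are linear, the query sets do not depend on the field, and any request returns at most some number $r$ of field symbols. Over a large field, a generic linear function of $r$ uniform symbols can replace $S$ without changing the rank of the key coefficients in any request. By \eqref{eq:lin} below, the leakage is unchanged. This leaves $D$ key bits per message bit in Theorem~\ref{thm:ub}(a,b), and $3$ in Theorem~\ref{thm:ub}(c).
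\end{remark}

\section{Proof of Theorem \ref{thm:ub}: Upper Bound on $D^*(\epsilon,\delta)$}\label{sec:ub}

Our answers are linear over a finite field $\F$ of characteristic $2$, and the key is a uniform vector. For a set $\X$ of queries, let $\Dep(\X)$ be the space of coefficient vectors $\lambda$ for which $\lambda\cdot A_\X$ does not involve the key. Let $\Dep_k(\X)$ be the subspace for which it involves only $W_k$. Computing $H(A_\X\mid W_k)$ and $H(A_\X\mid W_1,\dots,W_K)$ as ranks gives
\begin{equation}\label{eq:lin}
I(\W_{[1:K]\setminus k};A_\X\mid W_k)=\big(\dim\Dep(\X)-\dim\Dep_k(\X)\big)\log|\F| .
\end{equation}
A DB that a scheme does not use accepts a single query and returns nothing.

\subsection{Example with $N=3$, $K=2$ and $\delta=0$}

Let $W_k=(W_{k,1},W_{k,2})$ have two bits, and put $W_{k,3}=0$. DB indices are taken modulo $3$. The DBs share one-bit keys $S_1,S_2$ and two-bit keys $T_1,T_2,T_3$. For each $n$:
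\begin{itemize}
\item DB$_n$ accepts the \emph{short} queries $S_1+W_{1,n}$ and $S_2+W_{2,n}$;
\item DB$_{n+1}$ accepts the \emph{long} queries $T_n$ and $T_n+W_1+W_2$;
\item DB$_{n+2}$ accepts the long queries $T_n+W_1$ and $T_n+W_2$.
\end{itemize}
Among three answers only one key can repeat. If it is $S_k$, the user learns only about $W_k$. If it is $T_n$, the user learns exactly one message. So $\delta=0$ for every request.

With probability $p=e^\epsilon/(e^\epsilon+3)$, the user retrieves $W_k$ from the three short queries with key $S_k$, at cost $\frac32$. Otherwise the user picks $n$ uniformly, and picks uniformly one of the two pairs of long queries with key $T_n$ that sum to $W_k$. DB$_n$ receives the short query of the other message, and the cost is $\frac52$.

Long queries are equally likely under both messages. A short query has probability $p$ or $pe^{-\epsilon}$. The download cost is $\frac52-p$, which is below $2$ when $e^\epsilon>3$.

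For $K\ge3$, reusing a key in this way would let the user obtain sums such as $W_1+W_2+W_3$. The next construction controls which queries can be combined.

\subsection{Lifting a Path-Based Scheme}\label{sec:lift}

A \emph{path graph} $B_0$ is a finite connected bipartite graph with two kinds of nodes. Each \emph{query node} belongs to a DB. Each \emph{path node} $h$ has a label $k(h)\in[1:K]$ and is adjacent to exactly one query node of every DB in use. For each $k$ we fix a distribution on the path nodes with label $k$. The probability of a query node under $k$ is the total probability of its neighbors.

Take a finite connected covering graph $B$ of $B_0$. This is a graph with a map onto $B_0$ that is a bijection on the edges at each node. Nodes of $B$ inherit their DBs and labels, and all nodes of $B_0$ have equally many preimages. The girth of $B$ can be made as large as we wish, because the fundamental group of $B_0$ is free and hence residually finite (see, e.g., \cite{stallings}). To avoid confusion with retrieval paths, we call a simple path in $B$ a \emph{route}.

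Regard nodes and edge sets of $B$ as vectors over $\F_2$, and let $\partial q$ be the set of nodes of odd degree in the edge set $q$. Fix a query node $v_0$. We say that $q$ \emph{ends at} $v$ if $\partial q=v_0+v$.

The queries accepted by DB$_n$ are the edge sets that end at one of its query nodes. To retrieve $W_k$, the user draws a path node of $B_0$ with label $k$, then a uniform preimage $h$ in $B$, and then a uniform edge set $y$ that ends at $h$. The user sends the path
\begin{equation}\label{eq:path}
\{\,y+e:\ e\text{ is an edge at }h\,\}.
\end{equation}

\begin{lemma}\label{lem:lift}
If the probabilities of the query nodes of $B_0$ satisfy \eqref{eq:user}, then so do the probabilities of the lifted queries.
\end{lemma}
\begin{proof}
Fix a DB and condition on the path node of $B_0$. Its neighbor $\bar v$ at this DB is then fixed. The neighbor $v$ of $h$ is a uniform preimage of $\bar v$, and $y+e$ is uniform among the edge sets that end at $v$. So, given $\bar v$, the law of the query does not depend on $k$.
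\end{proof}

\subsection{General Construction for Parts (a) and (b)}

Let $B_0$ be the complete bipartite graph with one query node per DB and one path node per message. Choose $B$ with girth greater than $(2N)^N$, and let $|\F|\ge2^N$. For a query $q$ and a path node $h$, encode the restriction of $q$ to the $N$ edges at $h$ injectively as $q[h]\in\F$. On the path \eqref{eq:path}, the coordinate $q[h]$ takes $N$ distinct values and all other coordinates are constant.

Fix an integer $t$ with $2\le t<N$. Each message has $N-t$ symbols, which we write as a polynomial
\[
w_k(z)=\sum_{i=t}^{N-1}W_{k,i}\,z^i .
\]
Let $\mathcal P$ be the space of polynomials in variables $(z_h)_h$, one for each path node, with degree less than $t$ in each variable. Write $f(q)$ for the value of $f\in\mathcal P$ at $(q[h])_h$. The key $S$ is a uniform element of $\mathcal P$, and the answer is the single symbol
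\begin{equation}
A_q=S(q)+\sum_h w_{k(h)}(q[h]).
\end{equation}

\textbf{Analysis of correctness and user privacy:} On the path \eqref{eq:path}, the answers are the values of a univariate polynomial of degree less than $N$ at $N$ distinct points. Its coefficients of degree at least $t$ form $W_{k(h)}$, so the user decodes by interpolation. Every query node of $B_0$ has probability $1$ under every $k$. By Lemma~\ref{lem:lift}, user privacy is perfect.

\medskip
\textbf{Analysis of $\delta$-DB privacy:} Let $\rk\X$ be the rank of the evaluation functionals $f\mapsto f(q)$ on $\mathcal P$, for $q\in\X$. Then $\dim\Dep(\X)=|\X|-\rk\X$. The next lemma lets us dismantle any small set of queries as we would remove leaves from a forest.

\begin{lemma}\label{lem:peel}
Let $\X$ be any set of queries with $1\le|\X|\le N$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Some $f\in\mathcal P$ is nonzero at exactly one query of $\X$.
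\item[(ii)] There are a path $\pi$ and a query $q_0\in\pi$ such that $|\X\cap\pi\setminus\{q_0\}|\ge t$ and
$\rk\X=\rk\X'+t-1$, where $\X'=(\X\setminus\pi)\cup\{q_0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $q^*\in\X$. The \emph{distance} of $q$ is the number of $h$ with $q[h]\ne q^*[h]$. At most $N-1$ queries of $\X$ have positive distance. So for some $r\in\{1,2N,\dots,(2N)^{N-1}\}$, no distance lies in $(r,2Nr]$. Call a query of $\X$ \emph{near} if its distance is at most $r$, and \emph{far} otherwise.

Let $H_0$ be the set of coordinates in which some near query differs from $q^*$, so $|H_0|\le(N-1)r$. A far query differs from $q^*$ in more than $N$ coordinates outside $H_0$. Choose one such coordinate $h_q$ for each far query $q$, all distinct, and put
\[
\chi=\prod_{q\text{ far}}\frac{z_{h_q}-q[h_q]}{q^*[h_q]-q[h_q]} .
\]
This polynomial is multilinear and uses no variable in $H_0$. It vanishes at the far queries, and equals $1$ at every query that agrees with $q^*$ outside $H_0$. If $q^*$ is the only near query, then $\chi$ gives (i).

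Otherwise, consider the union of the edge sets $q+q^*$ over all near $q$. Its path nodes lie in $H_0$, and the girth exceeds $2|H_0|$, so it has no cycle. Hence each $q+q^*$ is a route from the end of $q^*$ to the end of $q$, and these routes form a tree.

Take a near query $q$ with a longest route. Let $h$ be the last path node on that route, and let $e,e'$ be its last two edges. Put $q_0=q+e+e'$, and let $\pi$ be the path at $h$ that contains $q$ and $q_0$. Then $\chi=1$ on $\pi$, so $\pi$ contains no far query.

If the route of a near query visits $h$, it agrees with the route of $q$ up to $h$ and stops one edge later. That query lies in $\pi\setminus\{q_0\}$. Every other near query has $h$-coordinate $q^*[h]=q_0[h]$. Now let $g$ be any univariate polynomial of degree less than $t$ with $g(q_0[h])=0$. Then $\chi\,g(z_h)$ belongs to $\mathcal P$, vanishes on $\X'$, and agrees with $g$ on $\pi$.

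Let $c\ge1$ be the number of queries of $\X$ in $\pi\setminus\{q_0\}$. If $c\le t-1$, choose $g$ to vanish at all but one of them, which gives (i). If $c\ge t$, their functionals span those of all of $\pi$. The span for $\X$ is then generated by $\X'$ and any $t-1$ queries of $\pi\setminus\{q_0\}$. The polynomials $\chi\,g(z_h)$ show that these $t-1$ functionals are independent modulo the span for $\X'$. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:leak}
Let $\X$ be a request, and put $\ell_k=\dim\Dep(\X)-\dim\Dep_k(\X)$.
\begin{enumerate}
\item[(a)] $\displaystyle\min_k\ell_k\le\max_{1\le m\le K}(m-1)\Big(\frac Nm-t+1\Big)$.
\item[(b)] Suppose that $N$ is even and $\frac N6+1<t\le\frac N2$. If $k^*$ is the label of a path that contains the most queries of $\X$, then $\ell_{k^*}\le\frac N2-t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:peel} repeatedly until the set is empty. In case (i), delete the exceptional query; this does not change $\dim\Dep$. In case (ii), replace the current set by $\X'$. If the current set has $c\ge t$ queries on $\pi$, this lowers its size by $c-1$ and lowers $\dim\Dep$ by $c-t$.

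Let the steps of type (ii) use paths $\pi_1,\dots,\pi_m$, with counts $c_1,\dots,c_m$, and put $\nu=\dim\Dep(\X)$. If $m=0$, then $\nu=0$ and we are done. Otherwise the set is nonempty after the last such step, so $\sum_j(c_j-1)\le N-1$. Therefore
\begin{equation}\label{eq:nu}
\nu=\sum_j(c_j-t)\le N-1-m(t-1).
\end{equation}

Call a query \emph{original} as long as it has been in the set continuously since the start. Let $s_j$ be the number of original queries on $\pi_j$ at step $j$. That step removes the $c_j-s_j$ other queries on $\pi_j$, and then inserts at most one non-original query, namely $q_0$. There are none at the start, so $\sum_j(c_j-s_j)\le m-1$. Thus
\begin{equation}\label{eq:pure}
\sum_j(s_j-t)\ge\nu-m+1 .
\end{equation}

On any $s$ queries of a path for $k$, consider the vectors $\lambda$ that annihilate all polynomials of degree less than $t$ in the varying coordinate. They form a space of dimension $(s-t)^+$. Such a vector cancels the key and all terms that are constant on the path, so it lies in $\Dep_k$.

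Let $V_j$ be this space for the $s_j$ original queries on $\pi_j$. A nonzero vector of $V_j$ has at least two nonzero entries. One of them is at a query deleted in step $j$, where all later $V_{j'}$ vanish. Hence $V_1,\dots,V_m$ are linearly independent.

(a) At most $\mu=\min\{m,K\}$ labels occur among the $\pi_j$. By \eqref{eq:pure}, some $k$ has $\dim\Dep_k(\X)\ge(\nu-m+1)/\mu$. By \eqref{eq:nu},
\[
\ell_k\le\frac{(\mu-1)(N-1-m(t-1))+m-1}{\mu}.
\]
For $m\le K$ the right side equals $(m-1)(N/m-t+1)$. For $m\ge K$ it is nonincreasing in $m$, because $(K-1)(t-1)\ge1$.

(b) We have $\ell_{k^*}\le\nu-\max_j(s_j-t)$. For $m=1$ this is $0$. For $m\ge3$, \eqref{eq:nu} and \eqref{eq:pure} give
\[
\ell_{k^*}\le(m-1)\Big(\frac Nm-t+1\Big)=\frac N2-t+1+(m-2)\Big(\frac N{2m}-t+1\Big)<\frac N2-t+1 .
\]
The claim follows because $\ell_{k^*}$ is an integer.

For $m=2$ we have $c_1=s_1$ and $c_2-s_2\in\{0,1\}$, so
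\[
\ell_{k^*}\le\min\{s_1,s_2\}-t+(c_2-s_2).
\]
If $c_2=s_2$, then $s_1+s_2\le N+1$, and hence $\min\{s_1,s_2\}\le N/2$.

If $c_2=s_2+1$, then the query $q_0$ of the first step is not original and lies on both paths. It is the only query of its DB on either path. The queries counted by $s_1$ and $s_2$ are therefore distinct and avoid that DB. So $s_1+s_2\le N-1$, and $\min\{s_1,s_2\}\le N/2-1$. In both cases $\ell_{k^*}\le N/2-t$.
\end{proof}

\textbf{Analysis of download cost:} For part (a), put $\Phi=\Phi_K(\delta)\in[1,2]$, $L_0=\lfloor(N-2)/\Phi\rfloor\ge1$ and $t=N-L_0\ge2$. For $2\le m\le K$,
\[
L_0\Big(1-\frac{\delta}{m-1}\Big)\le\frac{m-1}{m}L_0\Phi\le\frac{m-1}{m}N-1 .
\]
This rearranges to $(m-1)(N/m-t+1)\le\delta L_0$. By Lemma~\ref{lem:leak}(a) and \eqref{eq:lin}, the scheme satisfies \eqref{eq:db}. Since $L_0\ge(N-4)/\Phi$, its cost $N/L_0$ is at most $\frac{N}{N-4}\Phi$.

For part (b), use only $n$ DBs, where $n$ attains the maximum in the definition of $\delta_N$. Divide the messages into blocks with independent keys and the same queries. Let some blocks have $t=n/2$ and the others $t=\lfloor n/6\rfloor+2$. Both values satisfy the hypothesis of Lemma~\ref{lem:leak}(b).

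The label $k^*$ does not depend on $t$, so the leakage bounds for the blocks add. A block has $n-t$ message symbols, download $n$, and leakage at most $(n-t)-n/2$. The total normalized leakage is therefore at most $1-D/2$. By varying the proportions of the two kinds of blocks, $1-D/2$ takes a dense set of values in $[0,\delta_N]$, including both endpoints. This proves (b).

\subsection{Three-Database Construction for Part (c)}

DB indices are again taken modulo $3$. For each $n$, the graph $B_0$ has \emph{short} query nodes $\mathsf Z_{n,1},\dots,\mathsf Z_{n,K}$ at DB$_n$. It also has \emph{long} query nodes $\mathsf X_n$ at DB$_{n+1}$ and $\mathsf Y_n$ at DB$_{n+2}$. Put $p=e^\epsilon/(e^\epsilon+3(K-1))$. The path nodes with label $k$ are:
\begin{itemize}
\item one \emph{low-cost} node, adjacent to $\mathsf Z_{1,k},\mathsf Z_{2,k},\mathsf Z_{3,k}$, with probability $p$;
\item for each $n$ and each $j\ne k$, one \emph{high-cost} node, adjacent to $\mathsf X_n,\mathsf Y_n,\mathsf Z_{n,j}$, with probability $pe^{-\epsilon}$.
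\end{itemize}
Choose a cover $B$ with girth greater than $120$. Denote the three edges at a high-cost node by $e_{\mathsf X},e_{\mathsf Y},e_{\mathsf Z}$. We use two properties that $B$ inherits from $B_0$.
\begin{enumerate}
\item[(P1)] A short node has exactly one low-cost neighbor, and a long node has none.
\item[(P2)] Along a route that avoids short nodes, the query nodes alternate between two DBs.
\end{enumerate}

Give the high-cost nodes distinct constants $\beta_h\in\F\setminus\{0,1\}$ such that
\begin{equation}\label{eq:beta}
\beta_{h_1}+\beta_h+\beta_h^2(\beta_{h_1}+\beta_{h_2})\ne0\qquad\text{for all distinct }h,h_1,h_2 .
\end{equation}
These conditions ask finitely many nonzero polynomials not to vanish, so they can be met in a large field.

Let $W_k=(W_{k,1},W_{k,2})\in\F^2$ and $W_{k,3}=0$. The key consists of $S_0\in\F^2$, a symbol $S_h$ for each high-cost node, and a symbol $S_e$ for each edge at a short node. Assign a vector $c(e)\in\F^2$ to each edge as follows. At a low-cost node with label $k$, the edge to DB$_n$ has $c(e)=(W_{k,n},S_e)$. At a high-cost node $h$ with label $k$,
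\[
c(e_{\mathsf X})=W_k+S_h\,(1,\beta_h),\qquad c(e_{\mathsf Y})=0,\qquad c(e_{\mathsf Z})=(\beta_h^2S_h,\ S_{e_{\mathsf Z}}).
\]
Put $U(q)=S_0+\sum_{e\in q}c(e)$. The answer to $q$ is $U(q)$ if $q$ ends at a long node. It is the first entry of $U(q)$ if $q$ ends at a short node.

\medskip
\textbf{Analysis of correctness:} In characteristic $2$ we have $U(y+e)=U(y)+c(e)$. On a low-cost path, differences of the three answers give $W_k$. On a high-cost path, the answer for $e_{\mathsf Y}$ gives $U(y)$. The answer for $e_{\mathsf Z}$ then gives $S_h$, and the answer for $e_{\mathsf X}$ gives $W_k$.

\medskip
\textbf{Analysis of user privacy and download cost:} Under $k$, the node $\mathsf Z_{n,j}$ has probability $p$ if $j=k$, and $pe^{-\epsilon}$ otherwise. A long node has probability $(K-1)pe^{-\epsilon}$ under every $k$. Lemma~\ref{lem:lift} gives \eqref{eq:user}. The cost is $\frac32p+\frac52(1-p)=\Psi_K(\epsilon)$.

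\medskip
\textbf{Analysis of DB privacy:} By \eqref{eq:lin}, the following lemma completes the proof of Theorem~\ref{thm:ub}.

\begin{lemma}\label{lem:three}
For every request $\X$ there is a $k$ with $\Dep(\X)=\Dep_k(\X)$.
\end{lemma}
\begin{proof}
It suffices to treat a request $\{q_1,q_2,q_3\}$ with one query per DB. Let $q_n$ end at $v_n$, and call $v_1,v_2,v_3$ the \emph{terminals}. Take a nonzero vector of $\Dep(\X)$. It gives a combination $\sum_n\lambda_n\cdot U(q_n)$, where $\lambda_n\in\F^2$ has second entry $0$ if $v_n$ is short.

Cancelling $S_0$ requires $\lambda_1+\lambda_2+\lambda_3=0$. The combination therefore equals $\sum_ef(e)\cdot c(e)$, where
\[
f(e)=\sum_{n:\,e\in q_n}\lambda_n\ \in\ \{0,\lambda_1,\lambda_2,\lambda_3\}.
\]
The sum of $f$ over the edges at a node is $\lambda_n$ at $v_n$, and $0$ at every other node. Cancelling the remaining keys requires $f(e)_2=0$ on all edges at short nodes, and
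\begin{equation}\label{eq:quad}
f(e_{\mathsf X})_1+\beta_hf(e_{\mathsf X})_2+\beta_h^2f(e_{\mathsf Z})_1=0\qquad\text{at every high-cost node }h .
\end{equation}

Let $T$ be the subgraph formed by the edges with $f(e)\ne0$. At a high-cost node of $T$, the pair $(f(e_{\mathsf X}),f(e_{\mathsf Z}))$ is nonzero. It takes at most $15$ values, and for each value \eqref{eq:quad} has at most two roots. So $T$ has at most $30$ high-cost nodes. By (P1), at least half of the path nodes on a cycle are high-cost. A cycle in $T$ would thus have length at most $120$, which is impossible. The leaves of $T$ are terminals, so $T$ is a single tree with at most three leaves.

If a high-cost node has degree $2$ in $T$, its two edges carry the same value. Since $\beta_h\notin\{0,1\}$, \eqref{eq:quad} rules out $e_{\mathsf Z}$ as one of them. The node therefore joins two long nodes, and the value is a multiple of $(\beta_h,1)$. In particular, a route on which $f$ is constant contains at most one such node.

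We claim that $T$ has only one path node. Suppose first that no high-cost node has degree $3$. Then the query nodes of $T$ are all short or all long. If they are short, the claim follows from (P1). If they are long, (P2) shows that $T$ contains only two terminals. Then $T$ is a route with constant $f$, and the claim follows.

Now let a high-cost node $h$ have degree $3$. Then $T$ consists of three routes from $h$ to the terminals, with $f$ constant on each. The routes through $e_{\mathsf X}$ and $e_{\mathsf Y}$ contain no short node. By (P2) they end at the two DBs of the long neighbors of $h$, so the third route ends at the DB of the short neighbor. That route could continue only through one low-cost node, which would change the DB. Hence it is a single edge.

The first two routes each contain at most one further path node, and they end at different DBs. So either neither does, or they contain nodes $h_1$ and $h_2$, respectively. In the latter case $f(e_{\mathsf X})$ and $f(e_{\mathsf Y})$ are nonzero multiples of $(\beta_{h_1},1)$ and $(\beta_{h_2},1)$. The multipliers agree, because the sum $f(e_{\mathsf Z})$ has second entry $0$. Then \eqref{eq:quad} contradicts \eqref{eq:beta}. This proves the claim.

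Thus $T$ is a star at a path node $h$, with two or three terminals as leaves, and the combination involves only $W_{k(h)}$. Suppose another vector of $\Dep(\X)$ gave a star at $h'\ne h$. As $B$ has no $4$-cycle, both stars would have two leaves, with one in common. If the common leaf is short, both $h$ and $h'$ are low-cost, contrary to (P1). If it is long, all three terminals lie at two DBs by (P2), which is impossible. So all vectors of $\Dep(\X)$ involve the same message.
\end{proof}

\section{Proof of Theorem \ref{thm:lb}: Lower Bound on $D^*(\epsilon,\delta)$}\label{sec:lb}

Fix a scheme with cost $D$. Correctness gives $D\ge1$. Let $2\le m\le K$ and $\theta=\delta/(m-1)$. Say that a request $\X$ \emph{reveals} $W_k$ if $I(W_k;A_\X)>\theta L$. We use only the following two facts about the answers.
\begin{enumerate}
\item[(F1)] No request reveals $m$ different messages.
\item[(F2)] If $\pi$ is a path for $k$ and $\X\subseteq\pi$ does not reveal $W_k$, then $a(\pi\setminus\X)\ge1-\theta$.
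\end{enumerate}
The first follows from \eqref{eq:dbweak}, because independence gives $I(\W_{[1:K]\setminus k};A_\X)\ge\sum_{j\ne k}I(W_j;A_\X)$. The second follows from $L=I(W_k;A_\pi)\le I(W_k;A_\X)+H(A_{\pi\setminus\X})$.

\subsection{The Tradeoff in $\delta$: Part (a)}

The following lemma is proved in Appendix~\ref{app:part}.

\begin{lemma}\label{lem:part}
Let $\Lambda_1,\dots,\Lambda_m$ be disjoint subsets of $[1:K]$. Then $\mathcal Q$ has a partition into sets $C_1,\dots,C_m$ such that no request contained in $C_j$ reveals a message with index in $\Lambda_j$.
\end{lemma}

Define measures on $\mathcal Q$ by $\mu_k(q)=P_k(q)a(q)$. Let $\mu_\Lambda$ be their average over $k\in\Lambda$. Put $\bar\mu=\mu_{[1:K]}$ and $\bar D=\bar\mu(\mathcal Q)\le D$. Apply (F2) to $\X=\pi\cap C_j$ and average over the paths for $k\in\Lambda_j$. For nonempty $\Lambda_j$ this gives
\begin{equation}\label{eq:class}
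\mu_{\Lambda_j}(\mathcal Q\setminus C_j)\ge1-\theta .
\end{equation}

Choose the $\Lambda_j$ as uniformly random disjoint sets of size $s=\lfloor K/m\rfloor$. By \eqref{eq:user}, $\mu_k(q)\le e^\epsilon\bar\mu(q)$. So for a uniform index $k$, the variance of $\mu_k(q)$ is at most $(e^\epsilon-1)\bar\mu(q)^2$. Averaging $s$ indices drawn without replacement divides the variance by at least $s$. Hence
\[
\mathbb E\,|\mu_{\Lambda_j}(q)-\bar\mu(q)|\le\eta\,\bar\mu(q),\qquad\eta=\sqrt{(e^\epsilon-1)/s}.
\]
Fix a choice with $\sum_j\|\mu_{\Lambda_j}-\bar\mu\|_1\le m\eta\bar D$, and take its partition from Lemma~\ref{lem:part}. Every query lies outside exactly $m-1$ classes. Summing \eqref{eq:class} over $j$ gives
\[
m(1-\theta)\le(m-1)\bar D+m\eta\bar D,\qquad\text{so}\qquad d_m(\delta)\le(1+2\eta)D .
\]

Put $\kappa=(e^\epsilon-1)/K$, so that $\eta\le\sqrt{2m\kappa}$. Suppose $d_m(\delta)>D$. Then $D<2$, and so $d_m(\delta)-D\le4\sqrt{2m\kappa}$. Also $d_m(\delta)-D\le\frac{m}{m-1}-1\le\frac2m$. Multiplying the square of the first bound by the second gives $(d_m(\delta)-D)^3\le64\kappa$. This holds for every such $m$, and $D\ge1$, so part (a) follows.

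\subsection{The Threshold in $\epsilon$: Part (b)}\label{sec:thr}

We may assume that $\delta<1$ and $D<2(1-\delta)$. Take $m=2$, so $\theta=\delta$, and put $\rho=(K-1)e^{-\epsilon}$. Measure answers by the weights $w(q)=a(q)/(1-\delta)$. Call a path $\pi$ \emph{cheap} if $w(\pi)<2$, and call $g(\pi)=2-w(\pi)$ its \emph{gain}. By our assumption, every message has a cheap path. For $G\subseteq[1:N]$, let $\pi_G$ be the part of $\pi$ sent to the DBs in $G$.

\medskip
\textbf{All cheap paths have the same access structure.} By (F2), for a cheap path $\pi$ and any $G$, either $\pi_G$ or $\pi_{G^c}$ reveals the desired message. Let $\pi$ and $\pi'$ be cheap paths for different messages. If $\pi_G$ reveals its message, then by (F1) $\pi'_{G^c}$ does not, and so $\pi'_G$ does. It follows that
\[
\M=\{G:\ \pi_G\text{ reveals the message of }\pi\}
\]
is the same family for all cheap paths. It is closed under supersets, and it contains exactly one of $G$ and $G^c$ for each $G$.

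Let $E$ be the set of DBs $n$ such that $H\in\M$ and $H\setminus n\notin\M$ for some $H$. Membership of a set in $\M$ depends only on its intersection with $E$. A query to a DB in $E$ is \emph{owned} by $k$ if it lies on a cheap path for $k$. On a path for $k'$, a query is \emph{foreign} if it is owned by some $k\ne k'$.

For every path $\pi'$ and every $H\in\M$,
\begin{align}
w(\pi'_H)&\ge1,\label{eq:H}\\
w(\pi'_{H\setminus n})&\ge1\qquad\text{if the query of $\pi'$ at DB$_n$ is foreign.}\label{eq:Hn}
\end{align}
To prove \eqref{eq:H}, take a cheap path $\pi$ for another message and form the request $\pi_H\cup\pi'_{H^c}$. By (F1), $\pi'_{H^c}$ does not reveal its message, and (F2) applies. For \eqref{eq:Hn}, choose $\pi$ to contain the foreign query. Then $\pi_H\cup\pi'_{H^c\cup n}$ is still a request, and the same argument applies.

We record four consequences.
\begin{enumerate}
\item[(C1)] $\M$ contains no singleton, and hence $|E|\ge3$. Indeed, by \eqref{eq:user} an owned query also lies on a path for another message, where \eqref{eq:Hn} with $H=\{n\}$ would give $0\ge1$.
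\item[(C2)] A cheap path with gain $g$ has weight at least $1$ on each set in $\M$, and at most $1-g$ on each other set. This follows from \eqref{eq:H}. In particular, its weight at each DB in $E$ is at least $g$.
\item[(C3)] A path with a foreign query is not cheap. For $n\in E$, choose $H\in\M$ with $H\setminus n\notin\M$. Then \eqref{eq:Hn} applies to both $H$ and $H^c\cup n$, giving total weight at least $2$.
\item[(C4)] Each owned query $q$ has a unique owner $o(q)$, by (C3). By \eqref{eq:user},
\[
\sum_{k\ne o(q)}P_k(q)\ge\rho\,P_{o(q)}(q).
\]
\end{enumerate}

The next lemma compares the gain of a cheap path with the cost of using its queries for other messages. It is proved in Appendix~\ref{app:cert}.

\begin{lemma}\label{lem:cert}
There is a function $\psi\ge0$, supported on the owned queries, such that:
\begin{enumerate}
\item[(i)] $\sum_{q\in\pi}\psi(q)\ge3g(\pi)$ for every cheap path $\pi$;
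\item[(ii)] the sum of $\psi$ over the foreign queries of any path $\pi'$ is at most $(w(\pi')-2)^+$.
\end{enumerate}
Moreover, if $|E|\ne3$, then every gain is at most $\frac13$.
\end{lemma}

\textbf{Averaging over the paths.} Draw $k$ uniformly, and then draw $\pi$ from $P_k$. Put $\Gamma=\mathbb E(2-w(\pi))^+$ and $\Xi=\mathbb E(w(\pi)-2)^+$. By Lemma~\ref{lem:cert} and (C4),
\[
\Xi\ge\frac1K\sum_{q\text{ owned}}\psi(q)\sum_{k\ne o(q)}P_k(q)\ge\frac\rho K\sum_{q\text{ owned}}\psi(q)P_{o(q)}(q)\ge3\rho\,\Gamma .
\]
Therefore
\begin{equation}\label{eq:gamma}
\frac{D}{1-\delta}\ge2-\Gamma+\Xi\ge2-(1-3\rho)\Gamma .
\end{equation}
Since $D<2(1-\delta)$, this forces $\rho<\frac13$.

It remains to bound $\Gamma$. Let $p$ be the probability that $\pi$ is cheap. By (C4), for each $n\in E$, the path has a foreign query at DB$_n$ with probability at least $\rho p$.

If $|E|\ne3$, then (C3) gives $p(1+\rho)\le1$. Since $\rho<\frac13$,
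\[
\Gamma\le\frac{1}{3(1+\rho)}\le\frac1{2(1+3\rho)} .
\]
If $|E|=3$, then every pair in $E$ belongs to $\M$ by (C1). A foreign query at one DB forces weight at least $1$ at the other two, by \eqref{eq:Hn}. Owned queries have weight less than $1$, by (C1) and (C2). So a path has at most one foreign query, and $p(1+3\rho)\le1$. Also, (C2) gives $3g\le2-g$ for every gain, so $g\le\frac12$. Again $\Gamma\le\frac1{2(1+3\rho)}$.

Substituting in \eqref{eq:gamma},
\[
\frac{D}{1-\delta}\ge2-\frac{1-3\rho}{2(1+3\rho)}=\frac52-\frac1{1+3\rho}=\Psi_K(\epsilon).
\]
This proves Theorem~\ref{thm:lb}.

\section{Conclusions}

We studied AL-PIR when the DB privacy budget must hold for every request. For many DBs and $(e^\epsilon-1)/K\to0$, the download cost converges to the polygon $\Phi_K(\delta)$. For $N\ge4$ and $e^\epsilon\le3(K-1)$, the cost is exactly $2(1-\delta)$ up to $\delta=\delta_N$. For $N\ge4$ and $\delta=0$, we determined the cost for all finite $\epsilon$, with a threshold at $e^\epsilon=3(K-1)$.

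Our bounds do not determine the exact cost for finite $N$ when $\delta>\delta_N$, or when $\delta>0$ and $e^\epsilon>3(K-1)$. They also do not settle $N=2$, or $N=3$ below the threshold. Colluding DBs and schemes with short queries are natural next questions.

\appendix

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

Since $1\le\Phi_K\le2$, part (a) of the two theorems gives, for $N\ge5$,
\[
-4\Big(\frac{e^\epsilon-1}{K}\Big)^{1/3}\le D^*(\epsilon,\delta)-\Phi_K(\delta)\le\frac8{N-4}.
\]
The slopes $-m/(m-1)^2$ of the lines $d_m$ increase with $m$. The lines $d_m$ and $d_{m+1}$ meet at the $m$th listed corner, and these corners move to the right as $m$ increases. Also $d_2(0)=2$ and $d_K(1-\frac1K)=1$. This proves (a).

We have $\Psi_K(\epsilon)<2$ exactly when $e^\epsilon>3(K-1)$. Parts (b) and (c) now follow by comparing Theorem~\ref{thm:lb}(b) with Theorem~\ref{thm:ub}(b,c).

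\section{Proof of Lemma \ref{lem:part}}\label{app:part}

For $0\le j\le m$, define $R_j\subseteq\mathcal Q$ as follows. A query $q\in\mathcal Q_n$ belongs to $R_j$ if some request contains $q$, uses only DB$_1,\dots,$DB$_n$, and reveals a message from each of $\Lambda_1,\dots,\Lambda_j$. Then
\[
\mathcal Q=R_0\supseteq R_1\supseteq\dots\supseteq R_m=\emptyset,
\]
where the last equality is (F1). Put $C_j=R_{j-1}\setminus R_j$.

Suppose that a request $\X\subseteq C_j$ reveals a message from $\Lambda_j$. Then $\X$ is nonempty. Let $q$ and $q'$ be its queries with the smallest and largest DB index, and let $\X'$ witness $q\in R_{j-1}$. The requests $\X'$ and $\X$ have only the DB of $q$ in common, and they agree there. So $\X'\cup\X$ is a request, and it witnesses $q'\in R_j$. This contradicts $q'\in C_j$.

\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}

We write $(u_n)$ for the weights of a cheap path and $g$ for its gain. We write $(b_n)$ for the weights of the path $\pi'$ in (ii). Sums over a set $G$ of DBs are denoted by $u(G)$ and $b(G)$.

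For distinct $n,j\in E$, write $n\succ j$ if some $G\subseteq E\setminus\{n,j\}$ has $G\cup n\in\M$ and $G\cup j\notin\M$. By (C2), for every cheap path,
\begin{equation}\label{eq:des}
n\succ j\quad\Longrightarrow\quad u_n\ge u_j+g\ge2g .
\end{equation}
So $\succ$ has no cycle. If neither $n\succ j$ nor $j\succ n$, then exchanging $n$ and $j$ preserves $\M$. In that case we call them \emph{interchangeable}.

\medskip
\textbf{Case 1: all DBs in $E$ are interchangeable.} Membership in $\M$ then depends only on $|H\cap E|$. Since $\M$ contains exactly one of each complementary pair, we have $|E|=2s-1$ and $\M=\{H:|H\cap E|\ge s\}$ for some $s\ge2$. If $|E|\ne3$, then $5g\le u(E)\le2-g$, so $g\le\frac13$. For an owned query put
\[
z(q)=\big(\min\{w(q),\,1-(s-1)w(q)\}\big)^+,\qquad\psi(q)=\frac{3z(q)}{2s-1}.
\]
We write $z_n$ for the value of $z$ at the query that a given path sends to DB$_n$.

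For (i), let $J=\{n\in E:u_n\ge1/s\}$. For $n\in E\setminus J$ we have $z_n=u_n\ge g$. Any $s$ DBs of $E$ have weight at least $1$, so $|J|\ge s$. Any $s-1$ of them have weight at most $1-g$, so $(s-1)u(J)\le|J|(1-g)$. Hence
\[
\sum_{n\in J}z_n\ge|J|-(s-1)u(J)\ge|J|g .
\]
Altogether $\sum_{n\in E}z_n\ge(2s-1)g$, which is (i).

For (ii), let $F$ be the set of DBs at which $\pi'$ has a foreign query with $z_n>0$. Put $f=|F|$ and $Z=\sum_{n\in F}z_n$. We may assume $f\ge1$. For $n\in F$,
\begin{equation}\label{eq:z}
z_n\le b_n\le\frac{1-z_n}{s-1}.
\end{equation}
If $f\ge s$, then $s$ members of $F$ would violate \eqref{eq:Hn}. So $f\le s-1$.

Fix $n\in F$ and put $y=1-b(F\setminus n)$. By \eqref{eq:Hn}, any $s-f$ DBs of $E\setminus F$ have weight at least $y$. Averaging over such sets gives $b(E\setminus F)\ge\frac{2s-1-f}{s-f}\,y$. By \eqref{eq:z}, $(s-1)y\ge s-f+Z-z_n$. Therefore
\[
b(E)\ge b_n+1+\frac{(s-1)y}{s-f}\ge2+z_n+\frac{Z-z_n}{s-f}.
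\]
Averaging over $n\in F$,
\[
b(E)-2\ge\frac{s-1}{f(s-f)}\,Z\ge\frac{4(s-1)}{s^2}\,Z\ge\frac{3Z}{2s-1}.
\]
The last step uses $4(s-1)(2s-1)-3s^2=(5s-2)(s-2)\ge0$. This is (ii).

\medskip
\textbf{Case 2: some pair is ordered by $\succ$.} Since there is no cycle, we can choose $n\in E$ that is above some DB and below none. Call $j\in E\setminus n$ \emph{light} if $n\succ j$, and \emph{heavy} otherwise. A heavy DB is interchangeable with $n$, so any two heavy DBs are interchangeable.

For each light $j$, the definition of $\succ$ and complementation give a partition
\begin{equation}\label{eq:split}
E\setminus\{n,j\}=G\cup G',\qquad G\cup n,\ G'\cup n\in\M,\qquad G\cup j,\ G'\cup j\notin\M .
\end{equation}
Both parts are nonempty by (C1). So $|E|\ge4$, and \eqref{eq:des} gives $5g\le u(E)\le2-g$. Hence $g\le\frac13$.

For an owned query $q$ at DB$_n$, let $\psi(q)$ be three times the largest gain of a cheap path through $q$. Put $\psi=0$ elsewhere. Then (i) is immediate.

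For (ii), let $\pi'$ have a foreign query at DB$_n$. Let $u$ and $g$ belong to a cheap path through that query with the largest gain. Then $b_n=u_n\ge2g$, and we must show that $b(E)\ge2+3g$.

By \eqref{eq:Hn} and \eqref{eq:split}, $b(E)\ge2+u_n+b_j$ for every light $j$. So we are done unless
\begin{equation}\label{eq:small}
u_n<3g\qquad\text{and}\qquad b_j<g\ \text{ for every light }j .
\end{equation}
Assume \eqref{eq:small}. We have $b(E\setminus n)\ge2>u(E\setminus n)$, while $b_j<u_j$ for every light $j$. Hence some heavy $i$ has $b_i>u_i$. Since $i$ is interchangeable with $n$, it is above a light DB, and \eqref{eq:des} gives $b_i>2g$.

Fix a light $j$ and a partition \eqref{eq:split}. We claim that there is a second light DB. If not, all of $E\setminus j$ would be interchangeable. By \eqref{eq:split}, a set would then belong to $\M$ exactly when it has more than $|G|$ members in $E\setminus j$. This contradicts $j\in E$.

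Thus $G\cup G'$ contains a heavy DB and a light DB. Both parts are nonempty, so one part contains a heavy DB and the other contains a light DB $j'$. After renaming the parts and exchanging two heavy DBs if necessary, we may assume that $i\in G$ and $j'\in G'$.

By (C2) and \eqref{eq:small},
\[
u(G\cup\{j,j'\})\ge1-u_n+2g>1-g,
\]
so $G\cup\{j,j'\}\in\M$. Exchanging $i$ and $n$ shows that $(G\setminus i)\cup\{j,j',n\}\in\M$. Apply \eqref{eq:Hn} to this set and to $G'\cup n$:
\[
2\le b\big((G\setminus i)\cup\{j,j'\}\big)+b(G')=b(E)-b_n-b_i+b_{j'} .
\]
Hence $b(E)-2\ge b_n+b_i-b_{j'}>2g+2g-g=3g$. This proves (ii) and the lemma.

\end{document}
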